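# Parallel Multisplitting Explicit AOR Methods for Self-Adjoint Semilinear Elliptic Problems: Energy Descent and Convergence without Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract**—Y.-M. Wang proved that the parallel multisplitting explicit AOR method converges when it is started from an upper or a lower solution. His result for general initial values needs a condition that forces uniqueness. We remove that condition for irreducible, diagonally symmetrizable difference matrices. The main step is an energy inequality valid for every nonnegative triangular multisplitting, with arbitrary overlap and weights. Under Wang's one-sided Lipschitz condition and in his parameter range, apart from one singular linear case, every sequence started between the lower and upper solutions approaches a connected set of solutions. It converges to a single solution if the nonlinearity is analytic, or if the nonlinearity is Lipschitz and the matrix tridiagonal. For a $C^1$ nonlinearity, almost every such sequence converges to a stable solution. If the hypotheses hold on the whole space and the energy is coercive, the statements about every initial value extend to an explicit range of overrelaxation parameters. Examples show that symmetrizability cannot be omitted, and that "almost every" cannot be replaced by "every" even for $C^\infty$ nonlinearities.

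**Keywords**—Semilinear elliptic problem, Overlapping multisplitting, Explicit AOR method, Energy inequality, Multiple solutions, Global convergence.

## 1. INTRODUCTION

Finite difference schemes for the boundary value problem

$$-\sum_{i=1}^n\frac{\partial}{\partial x_i}\Big(a_i(x)\frac{\partial u}{\partial x_i}\Big)=f(x,u)\ \text{ in }\Omega,\qquad \alpha(x)\frac{\partial u}{\partial\nu}+\beta(x)u=g(x)\ \text{ on }\partial\Omega, \tag{1.1}$$

with $\Omega$ rectangular, $a_i>0$, $\alpha,\beta\ge0$ and $\alpha+\beta>0$, lead to systems

$$AU=F(U)+G,\qquad F(U)=(F_1(U_1),\dots,F_N(U_N))^\top. \tag{1.2}$$

Throughout, $N\ge2$, the matrix $A=(a_{i,j})$ is irreducible, and

$$a_{i,i}>0,\qquad a_{i,j}\le0\ \ (i\ne j),\qquad a_{i,i}\ge\sum_{j\ne i}|a_{i,j}|. \tag{1.3}$$

Equality may hold in every row, as it does for the Neumann problem. The operator in (1.1) is self-adjoint, and we assume that the scheme retains this property:

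$$WA\ \text{ is symmetric for some }\ W=\operatorname{diag}(w_1,\dots,w_N),\quad w_i>0. \tag{1.4}$$

This holds for the usual box-integration scheme [1, Chapter 6] and for every irreducible tridiagonal matrix satisfying (1.3).

Multisplittings were introduced by O'Leary and White [2], and were applied to (1.2) by White [3] and Bai [4]. Wang [5] proposed an explicit AOR version that needs no monotonicity of $F$. His main theorem [5, Theorem 3.1] assumes a one-sided Lipschitz condition and parameters $0\le r\le1$, $0<\omega\le1$. It says that the two sequences started from ordered upper and lower solutions converge monotonically to the maximal and minimal solutions between them. A sequence started in between is enclosed by these two, but this does not give convergence when the extremal solutions differ. His global result [5, Theorem 3.3] bounds all difference quotients of $F$ by a number below the least eigenvalue of $A$, and so applies only to uniquely solvable systems.

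Related theories have the same two forms. Monotone block, Schwarz and relaxation methods [6–8] use upper and lower solutions as starting values. The global theory of relaxed and asynchronous multisplittings, for instance [4,9,10], rests on contraction or monotonicity assumptions that imply uniqueness.

An energy argument does not need uniqueness. Such arguments are classical for serial relaxation [11]. They have been used for nonmonotone semilinear problems with a global linear solve in each step [12], and for additive Schwarz methods with a scalar damping factor and a convex energy [13]. The obstacle in the present setting is that overlapping local results are combined with weights that vary from component to component. The positive definite theory of [2] requires scalar weights. For the related restricted additive Schwarz smoother, energy estimates break down even for symmetric $M$-matrices [14].

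We show that the method of [5] nevertheless decreases the energy, for every overlap and every choice of weights, with constants that depend only on $r$, $\omega$ and the Jacobi spectral radius. To our knowledge this inequality is new even for linear systems. Under (1.4), it leads to a convergence theorem for all initial values between the lower and upper solutions. It also allows the uniqueness condition in the global theorem to be replaced by a growth condition at infinity, in a larger range of parameters.

For smooth strongly monotone maps, a typical orbit is known to converge to a *cycle* [15,16]. The energy inequality excludes nontrivial cycles here, whereas they can attract open sets when (1.4) fails. Our proof of convergence for almost every initial value follows the idea of Hirsch [17] of comparing ordered orbits. We give it directly because the derivative of the iteration map may be reducible. The passage from energy descent to convergence through a Łojasiewicz inequality is standard [18].

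Section 2 recalls the method. Section 3 contains the energy inequality and the convergence theorems. Section 4 examines the sharpness of the conditions, and Section 5 gives two applications.

## 2. PARALLEL MULTISPLITTING EXPLICIT AOR METHOD

Let $\mathcal D=\operatorname{diag}(A)$, and let the sets $S_1,\dots,S_\ell$ cover $\{1,\dots,N\}$. As in [5, Theorem 3.1], a multisplitting consists of matrices $\mathcal L_k=(l^{(k)}_{i,j})$, $\mathcal U_k=(u^{(k)}_{i,j})$ and diagonal matrices $E_k$ with

$$A=\mathcal D-\mathcal L_k-\mathcal U_k,\qquad \mathcal L_k,\ \mathcal U_k,\ E_k\ge0,\qquad \sum_{k=1}^\ell E_k=I. \tag{2.1}$$

Here $\mathcal L_k$ is strictly lower triangular and vanishes outside $S_k\times S_k$, and $E_k$ vanishes outside $S_k$. Fix $r\ge0$, $\omega>0$ and $M=\operatorname{diag}(M_1,\dots,M_N)\ge0$. Put

$$\Delta=\mathcal D+M,\qquad B=A+M,\qquad \Phi(U)=MU+F(U)+G,\qquad R(U)=AU-F(U)-G .$$

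METHOD [5]. Given $U^m$, processor $k$ sets $U_i^{m,k}=U_i^m$ for $i\notin S_k$. For $i\in S_k$, in increasing order, it computes

$$(a_{i,i}+M_i)U_i^{m,k}=\sum_{j<i}l^{(k)}_{i,j}\big(rU_j^{m,k}+(1-r)U_j^m\big)+\sum_{j\ne i}u^{(k)}_{i,j}U_j^m+\Phi_i(U_i^m). \tag{2.2}$$

The next iterate is $U^{m+1}=(1-\omega)U^m+\omega\sum_kE_kU^{m,k}$.

Subtracting $(a_{i,i}+M_i)U_i^m$ from both sides of (2.2) shows that $U^{m+1}=T(U^m)$, where

$$T(U)=U-\omega PR(U),\qquad P=\sum_{k=1}^\ell E_k(\Delta-r\mathcal L_k)^{-1}\ge\Delta^{-1}. \tag{2.3}$$

Write $e=(1,\dots,1)^\top$, and write $V\ll U$ if $V_i<U_i$ for every $i$. We use the inner products and norm

$$\langle U,V\rangle=U^\top WV,\qquad (U,V)=\langle U,\Delta V\rangle,\qquad \|U\|^2=(U,U).$$

Let $\rho$ be the spectral radius of $J=I-\Delta^{-1}B\ge0$. By (1.3) and irreducibility, $0<\rho\le1$, and $\rho=1$ only when $Ae=0$ and $M=0$. Let $L$ be the strictly lower triangular part of $J$. By (1.4), $J$ is self-adjoint for $(\cdot,\cdot)$, and its diagonal is zero. Hence

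$$2(v,Lv)=(v,Jv)\le\rho\|v\|^2,\qquad v\in\mathbf R^N. \tag{2.4}$$

Moreover, (2.1) gives $0\le\Delta^{-1}\mathcal L_k\le L$.

## 3. THE CONVERGENCE OF THE METHOD

Conditions (1.3), (1.4) and (2.1) are in force throughout this section. We say that $F$ is *admissible* on a product of intervals $\mathbf K=I_1\times\dots\times I_N$ if each $F_i$ is continuous on $I_i$ and

$$F_i(s)-F_i(t)\ge-M_i(s-t),\qquad s,t\in I_i,\quad s\ge t. \tag{3.1}$$

Equivalently, each $\Phi_i$ is continuous and nondecreasing. With arbitrary fixed lower limits of integration, the energy is

$$\mathcal E(U)=\tfrac12\langle U,AU\rangle-\sum_{i=1}^Nw_i\int^{U_i}\big(F_i(s)+G_i\big)\,ds,\qquad \nabla\mathcal E=WR .$$

DEFINITION 3.1. *A vector $U$ is an upper solution if $R(U)\ge0$, and a lower solution if $R(U)\le0$. When $F$ is $C^1$, let $\mu(U)$ be the least eigenvalue of $H(U)=A-\operatorname{diag}(F_i'(U_i))$. A solution $U$ is stable if $\mu(U)\ge0$.*

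The eigenvalues of $H(U)$ are real by (1.4). By the Perron–Frobenius theorem, $\mu(U)$ is simple and has an eigenvector $\varphi(U)\gg0$, which we normalize to have largest component $1$. Both $\mu$ and $\varphi$ are continuous in $U$.

The parameters enter through

$$z=\rho\max\{r,\omega\},\qquad \kappa=\begin{cases}z,&z\le1,\\ (2-z)^{-1},&1<z<2,\end{cases}\qquad \eta=2-\omega-\kappa .$$

The condition we need is

$$z<2\qquad\text{and}\qquad\eta>0. \tag{3.2}$$

It holds in each of the following cases:

$$\begin{aligned}
&0\le r\le1,\quad 0<\omega\le1,\quad\text{unless }\omega=\rho=1;\\
&0\le r\le\omega<2/(1+\rho);\\
&0<\omega<1,\quad r\ge0,\quad (2-r)(2-\omega)>1 .
\end{aligned} \tag{3.3}$$

The last case does not depend on the mesh.

LEMMA 3.1. *Let $z<2$, $Y\in\mathbf R^N$ and $x=PY$. Then*

$$2\langle x,Y\rangle-\omega\langle x,Bx\rangle\ge\eta\|x\|^2,\qquad \|\Delta^{-1}Y\|\le\frac{2}{2-z}\|x\|. \tag{3.4}$$

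PROOF. We first enclose the results of all processors between two vectors that do not depend on the multisplitting. Put $y=\Delta^{-1}Y$ and $\hat r=\max\{r,\omega\}$. Since $L$ is strictly lower triangular, the relations

$$a=\hat rLp,\qquad b=\hat rLq,\qquad p_i=(y_i+a_i)^+,\qquad q_i=(b_i-y_i)^+$$

define nonnegative vectors $a,b,p,q$ recursively in $i$.

The vector $x^k=(\Delta-r\mathcal L_k)^{-1}Y$ satisfies $x^k=y+r\Delta^{-1}\mathcal L_kx^k$, and $0\le r\Delta^{-1}\mathcal L_k\le\hat rL$. Induction on $i$ therefore gives

$$-b_i\le x_i^k-y_i\le a_i,\qquad -q_i\le x_i^k\le p_i .$$

Each $x_i$ is a convex combination of the $x_i^k$, so it obeys the same bounds. With $c=\omega Lx$, we obtain

$$-b\le x-y\le a,\qquad -b\le c\le a. \tag{3.5}$$

Put $s=p+q$ and $t=a+b=\hat rLs$. Then

$$s_i=\max\{t_i,\ y_i+a_i,\ b_i-y_i\}. \tag{3.6}$$

By the equality in (2.4),

$$2\langle x,Y\rangle-\omega\langle x,Bx\rangle-\eta\|x\|^2=\sum_iw_i(a_{i,i}+M_i)\big[\kappa x_i^2-2x_i(x_i-y_i-c_i)\big].$$

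We claim that, for each $i$,

$$\kappa x_i^2-2x_i(x_i-y_i-c_i)\ge zs_i^2-2s_it_i. \tag{3.7}$$

The weighted sum of the right-hand sides is $z\|s\|^2-2\hat r(s,Ls)$, which is nonnegative by (2.4). So (3.7) implies the first inequality in (3.4).

To prove (3.7), drop the index $i$. Relations (3.5)–(3.7) are invariant under $(x,y,c,a,b)\mapsto(-x,-y,-c,b,a)$, so we may assume $x\ge0$. Let $g=y+a-x$. By (3.5) and (3.6),

$$0\le g\le t,\qquad x-y-c\le t-g,\qquad s=\max\{t,\ x+g\}. \tag{3.8}$$

It is thus enough to show that

$$\Theta=\kappa x^2-2x(t-g)-zs^2+2st\ge0 .$$

If $s=x+g$, then

$$\Theta=(\kappa-z)x^2+2(1-z)xg+g(2t-zg)\ge(\kappa-z)x^2+2(1-z)xg+(2-z)g^2 .$$

For $z\le1$, every term on the right is nonnegative. For $z>1$, the right-hand side equals $((z-1)x-(2-z)g)^2/(2-z)$.

If $s=t$, then $0\le x\le t$ and

$$\Theta\ge\kappa x^2-2xt+(2-z)t^2 .$$

The right-hand side equals $(t-x)(2t-z(t+x))\ge0$ for $z\le1$, and $(x-(2-z)t)^2/(2-z)$ for $z>1$. This proves (3.7).

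Finally, (3.6) and (3.8) give $|y_i|\le s_i\le|x_i|+t_i$. Hence

$$\|s\|^2\le\|x\|\,\|s\|+\hat r(s,Ls)\le\|x\|\,\|s\|+\tfrac z2\|s\|^2 ,$$

and the second inequality in (3.4) follows. ∎

LEMMA 3.2. *Let $F$ be admissible on $\mathbf K$, let $z<2$, and let $U,T(U)\in\mathbf K$. Then*

$$\mathcal E(U)-\mathcal E(T(U))\ge\frac{\eta}{2\omega}\|T(U)-U\|^2,\qquad \|T(U)-U\|\ge\frac{\omega(2-z)}2\|\Delta^{-1}R(U)\|. \tag{3.9}$$

PROOF. Integrating (3.1) gives, for $U,V\in\mathbf K$,

$$\mathcal E(V)\le\mathcal E(U)+\langle R(U),V-U\rangle+\tfrac12\langle V-U,B(V-U)\rangle. \tag{3.10}$$

Take $V=T(U)=U-\omega PR(U)$ and apply Lemma 3.1 with $Y=R(U)$. ∎

We also need two order properties. The nonstrict part of the second is essentially contained in [5].

LEMMA 3.3. *Let $F$ be admissible on $\mathbf K$, and let $V\le U$ belong to $\mathbf K$.*

(i) *If $V$ is a lower solution and $U$ an upper solution, then $V=U$ or $V\ll U$.*

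(ii) *If $r\le1$ and $\omega\le1$, then $T(V)\le T(U)$. If in addition $V\ll U$, then $T(V)\ll T(U)$.*

PROOF. Let $Z=U-V\ge0$. In case (i), $BZ\ge\Phi(U)-\Phi(V)\ge0$. Thus $Z_i=0$ forces $Z_j=0$ whenever $a_{i,j}\ne0$, and irreducibility gives the assertion.

For (ii), write $T(U)-T(V)=(1-\omega)Z+\omega\sum_kE_kZ^k$, where

$$\Delta Z^k=r\mathcal L_kZ^k+\big((1-r)\mathcal L_k+\mathcal U_k\big)Z+\Phi(U)-\Phi(V).$$

Induction on the component index gives $Z^k\ge0$. No row of $\mathcal L_k+\mathcal U_k$ vanishes, so the same induction gives $Z^k\gg0$ when $Z\gg0$. ∎

THEOREM 3.1. *Let (1.3), (1.4) and (2.1) hold. Let $\underline U\le\overline U$ be distinct lower and upper solutions, and let $F$ be admissible on $\mathbf K=\{U:\underline U\le U\le\overline U\}$. Let $r\in[0,1]$ and $\omega\in(0,1]$, with $\omega<1$ if $\rho=1$.*

(i) *For every $U^0\in\mathbf K$, the sequence $\{U^m\}$ stays in $\mathbf K$, its energy is nonincreasing, and*

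$$\sum_{m=0}^\infty\|\Delta^{-1}R(U^m)\|^2\le\frac{8\,\big(\mathcal E(U^0)-\min_{\mathbf K}\mathcal E\big)}{\eta\,\omega\,(2-z)^2}. \tag{3.11}$$

*Its limit points form a nonempty compact connected set $\Lambda$ of solutions of (1.2).*

(ii) *For every $U^0\in\mathbf K$, the whole sequence converges to a solution under any one of the following conditions:*

- (a) *the set of solutions in $\mathbf K$ is totally disconnected, for example finite or countable;*
- (b) *each $F_i$ is real analytic on $(\underline U_i,\overline U_i)$;*
- (c) *$A$ is tridiagonal and each $F_i$ is Lipschitz.*

(iii) *If each $F_i$ is $C^1$ on $[\underline U_i,\overline U_i]$, then the sequence converges to a stable solution for all $U^0\in\mathbf K$ outside a countable union of Lipschitz hypersurfaces. In particular, it does so for almost every $U^0\in\mathbf K$.*

PROOF. Condition (3.2) holds by (3.3), and $\underline U\ll\overline U$ by Lemma 3.3(i).

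(i) Since $P\ge0$, we have $T(\overline U)\le\overline U$ and $T(\underline U)\ge\underline U$. Thus $T(\mathbf K)\subset\mathbf K$ by Lemma 3.3(ii). Summing (3.9) gives (3.11) and shows that $U^{m+1}-U^m\to0$. Every limit point is a solution because $R$ is continuous. The limit points of a bounded sequence whose increments tend to zero form a compact connected set. Note also that $\mathcal E(U^m)$ decreases to a number $\mathcal E^*$, and that $\mathcal E=\mathcal E^*$ on $\Lambda$.

(ii) Case (a) follows from (i). For the other cases we use the argument of [18]. Suppose that there are $u\in\Lambda$, $\theta\in(0,1)$ and $C,\delta>0$ such that

$$\big((\mathcal E(U)-\mathcal E^*)^+\big)^\theta\le C\|\Delta^{-1}R(U)\|\qquad\text{for }U\in\mathbf K,\ \ \|U-u\|<\delta. \tag{3.12}$$

We show that the sequence then converges. Put $d_m=\mathcal E(U^m)-\mathcal E^*$. If some $d_m$ is zero, the sequence is eventually constant by (3.9). Otherwise, whenever $\|U^m-u\|<\delta$, concavity, (3.9) and (3.12) give

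$$d_m^{1-\theta}-d_{m+1}^{1-\theta}\ge(1-\theta)d_m^{-\theta}(d_m-d_{m+1})\ge c\,\|U^{m+1}-U^m\|,$$

where $c=(1-\theta)\eta(2-z)/(4C)$. Choose $m_0$ with $\|U^{m_0}-u\|+d_{m_0}^{1-\theta}/c<\delta$. By induction, all later iterates lie within $\delta$ of $u$, and the norms of their increments have a finite sum. So the sequence converges.

In case (b), if $\Lambda\subset\{\underline U,\overline U\}$, then $\Lambda$ is a single point by connectedness. Otherwise, Lemma 3.3(i) shows that $\Lambda$ contains an interior point $u$ of $\mathbf K$. Łojasiewicz's inequality [19] states that a function $\mathcal E$ that is real analytic near $u$ satisfies $|\mathcal E(U)-\mathcal E(u)|^\theta\le C|\nabla\mathcal E(U)|$ near $u$, for some $\theta\in(0,1)$ and $C>0$. This gives (3.12).

In case (c), irreducibility gives $a_{i,i+1}\ne0$. Solving the $i$th row of $R(U)-R(V)$ for $U_{i+1}-V_{i+1}$, successively in $i$, we find a constant $C_1$ such that

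$$\|U-V\|\le C_1\|R(U)-R(V)\|\qquad\text{for }U,V\in\mathbf K\text{ with }U_1=V_1. \tag{3.13}$$

In particular, distinct solutions have distinct first components. Suppose that $\Lambda$ is not a single point. Then the first components of its points fill a nondegenerate interval. Choose $u\in\Lambda$ with $u_1$ in the interior of this interval. For each $U\in\mathbf K$ near $u$ there is $V\in\Lambda$ with $V_1=U_1$. By (3.10), expanded at $V$, and (3.13),

$$\mathcal E(U)-\mathcal E^*\le\tfrac12\langle U-V,B(U-V)\rangle\le C_2\|R(U)\|^2 .$$

This is (3.12) with $\theta=1/2$. The sequence therefore converges, a contradiction.

(iii) Call $U^0$ *exceptional* if its sequence does not converge to a stable solution.

*Step 1. If $U^0$ is exceptional, then $\mu<0$ on $\Lambda$.* This is clear if $\Lambda$ is a single point. Otherwise, every $u\in\Lambda$ is the limit of points $u^n\in\Lambda\setminus\{u\}$, and we may assume $(u^n-u)/\|u^n-u\|\to\xi$. Since $R(u^n)=R(u)=0$, we have $H(u)\xi=0$. Hence $\mu(u)\le0$.

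Suppose that $\mu(u)=0$. Then $\xi\gg0$ or $\xi\ll0$. In the first case we can choose $n$, and then $n'$, with $u\ll u^{n'}\ll u^n$. As $u^n$ is a limit point, some iterate satisfies $U^m\ge u^{n'}$. Since $T$ preserves order and fixes $u^{n'}$, all later iterates satisfy the same inequality. This contradicts $u\in\Lambda$. The second case is the same with the inequalities reversed.

*Step 2. For each exceptional $U^0$ there is $\delta>0$ with the following property: if $V^0\in\mathbf K$ and $V^0\gg U^0$, then $V^m=T^m(V^0)$ satisfies $V^m\ge U^m+\delta e$ for all sufficiently large $m$.*

By Step 1 and compactness, there is $\lambda>0$ with $\mu(U^m)\le-2\lambda$ for all large $m$. Put $\varphi^m=\varphi(U^m)$. By compactness and uniform continuity, $\varphi^m\ge\beta e$ for some $\beta>0$, and $\varphi^{m+1}-\varphi^m\to0$. Choose $\delta_0\in(0,1]$ such that $|F_i'(s)-F_i'(s')|\le\lambda$ whenever $|s-s'|\le\delta_0$.

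Let $m$ be large, let $0<\varepsilon\le\delta_0$, and suppose that $U^m+\varepsilon\varphi^m\in\mathbf K$. Then

$$R(U^m+\varepsilon\varphi^m)-R(U^m)\le\varepsilon\big(H(U^m)\varphi^m+\lambda\varphi^m\big)\le-\varepsilon\lambda\varphi^m .$$

Define $c>0$ by $2c=\omega\lambda/\max_i(a_{i,i}+M_i)$. From (2.3) we obtain, for all $m$ beyond an index independent of $\varepsilon$,

$$T(U^m+\varepsilon\varphi^m)-U^{m+1}\ge\varepsilon(1+2c)\varphi^m\ge\varepsilon(1+c)\varphi^{m+1}. \tag{3.14}$$

The numbers $\varepsilon_m=\min_i(V_i^m-U_i^m)/\varphi_i^m$ are positive by Lemma 3.3(ii). For $\varepsilon=\min\{\varepsilon_m,\delta_0\}$, the vector $U^m+\varepsilon\varphi^m$ lies between $U^m$ and $V^m$, hence in $\mathbf K$. Order preservation and (3.14) give

$$\varepsilon_{m+1}\ge(1+c)\min\{\varepsilon_m,\delta_0\}$$

for large $m$. Thus $\varepsilon_m\ge\delta_0$ eventually, and $\delta=\beta\delta_0$ has the required property.

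*Step 3. The exceptional set is small.* Define $\psi(U^0)=\limsup_mU_1^m$. For rational $q$, let $\mathcal Z_q$ be the set of $U^0\in\mathbf K$ such that $\psi(U^0)<q$, while $\psi(V^0)>q$ for every $V^0\in\mathbf K$ with $V^0\gg U^0$. By Step 2, every exceptional point lies in some $\mathcal Z_q$.

No two points of $\mathcal Z_q$ are related by $\ll$. So if $x+te$ and $x'+t'e$ belong to $\mathcal Z_q$, with $x,x'\in e^\perp$, then $|t-t'|\le\|x-x'\|_\infty$. A real Lipschitz function on a subset of $e^\perp$ extends to all of $e^\perp$. Hence $\mathcal Z_q$ lies in a Lipschitz graph over this hyperplane. ∎

REMARK 3.1. Apart from (1.4) and the case $\omega=\rho=1$, part (i) uses only the hypotheses of [5, Theorem 3.1]. Every $U^m$ remains between the two monotone sequences of that theorem. The excluded case is linear. Indeed, if $\rho=1$, then $Ae=0$, $F$ is nondecreasing, and

$$\langle e,F(\overline U)+G\rangle\le0\le\langle e,F(\underline U)+G\rangle .$$

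Thus $F$ is constant on $\mathbf K$.

REMARK 3.2. Case (c) is in the spirit of the convergence theorem of Hale and Raugel [20] for equilibria with a one-dimensional kernel. The proof above needs no differentiability of $F$.

We turn to arbitrary initial values in $\mathbf R^N$ and to overrelaxation. Let $\underline\mu$ be the least eigenvalue of $A$.

THEOREM 3.2. *Let (1.3), (1.4), (2.1) and (3.2) hold, and let $F$ be admissible on $\mathbf R^N$. Assume that $\mathcal E(U)\to\infty$ as $\|U\|\to\infty$. This is the case if*

$$\limsup_{|s|\to\infty}F_i(s)/s<\underline\mu,\qquad i=1,\dots,N. \tag{3.15}$$

*Then conclusions (i) and (ii) of Theorem 3.1 hold with $\mathbf K=\mathbf R^N$. In (b), the $F_i$ are assumed analytic on $\mathbf R$, and in (c) they need only be locally Lipschitz. If also $r\le1$, $\omega\le1$ and $F$ is $C^1$, then (iii) holds with $\mathbf K=\mathbf R^N$.*

PROOF. Under (3.15) there are $\sigma<\underline\mu$ and $C$ with $\int_0^sF_i\le\sigma s^2/2+C$ for all $s$ and $i$. Thus

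$$\mathcal E(U)\ge\tfrac12(\underline\mu-\sigma)\langle U,U\rangle-C'(1+\|U\|),$$

and $\mathcal E$ is coercive.

Lemma 3.2 applies at every step, so the sequence remains in a compact sublevel set of $\mathcal E$. Once boundedness is known, the proofs of (i) and (ii) do not use order preservation. In (b), any point of $\Lambda$ can be taken as $u$. In (c), we work in a compact box containing the sequence in its interior.

If $r,\omega\le1$, Lemma 3.3(ii) holds on $\mathbf R^N$. The proof of (iii) then applies, with $\beta$ and $\delta_0$ chosen on a compact box containing all points within maximum-norm distance $1$ of $\{U^m\}$. ∎

REMARK 3.3. For matrices satisfying (1.4), Theorem 3.2 contains [5, Theorem 3.3]. The hypotheses of that theorem imply (3.15), uniqueness and $\rho<1$. Condition (3.15), in contrast, places no upper bound on the difference quotients of $F$ on bounded intervals.

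Overrelaxed iterates may leave the sector of Theorem 3.1. A truncation allows us to use them without assumptions on $F$ outside the sector.

COROLLARY 3.1. *Let $A$, the multisplitting, $\mathbf K$ and $F$ be as in Theorem 3.1. Assume $\rho<1$ and (3.2). In (2.2), replace $\Phi_i(U_i^m)$ by $\Phi_i(\pi_iU_i^m)$, where $\pi_i$ is the projection onto $[\underline U_i,\overline U_i]$. Then, for every $U^0\in\mathbf R^N$, the sequence is bounded and its limit points form a connected set of solutions of (1.2) in $\mathbf K$. It converges under each of (a), (b) and (c).*

PROOF. The modified method is the original method for

$$\widehat F_i(s)=F_i(\pi_is)-M_i(s-\pi_is),$$

which is admissible on $\mathbf R^N$. The corresponding energy differs from $\frac12\langle U,BU\rangle$ by $O(1+\|U\|)$. It is coercive because $\rho<1$, so Theorem 3.2 applies.

A solution of the modified system satisfies

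$$B\underline U\le\Phi(\underline U)\le BU\le\Phi(\overline U)\le B\overline U .$$

Since $B^{-1}\ge0$, it lies in $\mathbf K$ and solves (1.2). Cases (a) and (c) now follow from Theorem 3.2. In case (b), either $\Lambda\subset\{\underline U,\overline U\}$ or $\Lambda$ contains an interior point of $\mathbf K$, and we conclude as in Theorem 3.1. ∎

## 4. THE SHARPNESS OF THE CONDITIONS

In all examples $G=0$. The Jacobi multisplitting is the one with every $\mathcal L_k=0$.

EXAMPLE 4.1. *Condition (1.4) cannot be omitted.* Let $N=3$, with indices taken modulo $3$, and put

$$(AU)_i=3U_i-2U_{i+1},\qquad F_i(s)=35\tanh6s .$$

Take $M=0$, $\omega=1$ and the Jacobi multisplitting. The vectors $\pm35e$ are upper and lower solutions, $F$ is analytic, and all hypotheses of Theorem 3.1 other than (1.4) hold. The iteration is

$$T(U)_i=\tfrac13(2U_{i+1}+35\tanh6U_i).$$

With $\tanh6s$ replaced by $\operatorname{sign}s$, it maps

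$$(1,11,-19)\mapsto(19,-1,-11)\mapsto(11,-19,1).$$

The last vector is a cyclic shift of the first, so these vectors belong to a cycle of period six.

Let $V$ be a point of this cycle and $V'$ its successor. If $\|U-V\|_\infty\le1/2$, then

$$\|T(U)-V'\|_\infty\le\tfrac13+\tfrac{35}3(1-\tanh3)<\tfrac12 .$$

Thus, for an open set of initial values, the iterates follow the cycle forever and no limit point is a solution.

EXAMPLE 4.2. *The parameter range.* For $r\le\omega$, condition (3.2) is equivalent to $\omega(1+\rho)<2$, the bound known from the linear theory [9]. Take $F=0$, $M=0$, the Jacobi multisplitting and

$$A=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}.$$

The iteration matrix has the eigenvalue $1-\omega(1+\rho)$, so the bound cannot be relaxed. In particular, the case $\omega=\rho=1$ must be excluded from Theorem 3.1.

At $\omega=1$, the bound $r\le1$ cannot be relaxed uniformly in $\rho<1$ either. Given $r>1$, choose $a\in(1/r,1)$ and put $b=1-a$. Let $F=0$, $M=0$ and

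$$A=\begin{pmatrix}1&-1&0\\-a&1&-b\\0&-1&1\end{pmatrix}.$$

Take $\mathcal L_1=0$, let $\mathcal L_2$ be the strictly lower part of $-A$, and let $E_1=\operatorname{diag}(1,1,0)$, $E_2=\operatorname{diag}(0,0,1)$. Then

$$P=\begin{pmatrix}1&0&0\\0&1&0\\r^2a&r&1\end{pmatrix},\qquad \det(2I-PA)=2rb(1-ra)<0 .$$

Hence $I-PA$ has a real eigenvalue below $-1$. The determinant remains negative when $A$ is replaced by $A+\varepsilon I$ with small $\varepsilon>0$, and then $\rho<1$. We do not claim that (3.2) is optimal for every pair with $r>\omega$.

EXAMPLE 4.3. *Smoothness of $F$ does not give convergence from every initial value.* Nonconvergent bounded trajectories are known for semilinear heat equations [21]. We construct one for the present method, with $N=14$, symmetric $A$ and $F\in C^\infty$.

Let $\mathcal S^\nu$ be the class of smooth functions of large $t$ whose $j$th derivative is $O(t^{-\nu-j})$ for every $j\ge0$. The operator $\partial\phi(t)=8(\phi(t+1)-\phi(t))$ maps $\mathcal S^\nu$ into $\mathcal S^{\nu+1}$. Put

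$$u=\sin\log\log t,\qquad v=(1+1/t)\exp u .$$

Then $u,v\in\mathcal S^0$, and $\partial u$, $\partial v$ are $o(1/t)$. Define $d,\tilde d>0$ by

$$\cosh d=(v-\partial u)\exp(-u),\qquad \tilde d^{\,2}=v^2-\exp(2u-2\partial v).$$

Both $\cosh d-1$ and $\tilde d^{\,2}$ belong to $\mathcal S^1$ and lie between positive multiples of $1/t$. Hence $d,\tilde d\in\mathcal S^{1/2}$. The functions

$$g=\partial d+\exp(u)\sinh d,\qquad \tilde g=\partial\tilde d+\tfrac12\log\frac{v+\tilde d}{v-\tilde d}$$

also belong to $\mathcal S^{1/2}$. Set

$$x_\pm=u\pm d,\quad y_\pm=v\pm\tilde d,\quad \zeta_1=g+\frac1{\log t},\quad \zeta_2=\tilde g+\frac1{\log t},\quad \zeta_3=-\frac1{\log t}.$$

Substitution gives

$$\begin{aligned}
\partial x_\pm&=\tfrac12(y_++y_-)\pm(\zeta_1+\zeta_3)-\exp x_\pm,\\
\partial y_\pm&=\tfrac12(x_++x_-)\pm(\zeta_2+\zeta_3)-\log y_\pm .
\end{aligned} \tag{4.1}$$

For large $t$, each $\zeta_j$ tends strictly monotonically to zero, with $t\zeta_j'\in\mathcal S^0$ and $|t\zeta_j'|\ge1/(2\log^2t)$. We may therefore define functions $\chi_j$ on one-sided neighborhoods of zero by

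$$\begin{aligned}
\partial\zeta_1&=x_+-x_--\chi_1(\zeta_1),\\
\partial\zeta_2&=y_+-y_--\chi_2(\zeta_2),\\
\partial\zeta_3&=x_+-x_-+y_+-y_--\chi_3(\zeta_3).
\end{aligned} \tag{4.2}$$

Each $\chi_j(\zeta_j(t))$ belongs to $\mathcal S^{1/2}$. Since $d/d\zeta_j=(t\zeta_j')^{-1}\,t\,d/dt$, the $k$th derivative of $\chi_j$ at $\zeta_j(t)$ is $O(t^{-1/2}\log^{4k}t)$. Thus $\chi_j$, extended by zero, is $C^\infty$ near the origin, and all its derivatives vanish there.

Let $X=(\zeta_1,\zeta_2,\zeta_3,x_+,x_-,y_+,y_-)^\top$, $\chi_4=\chi_5=\exp$ and $\chi_6=\chi_7=\log$. Equations (4.1) and (4.2) read

$$X(t+1)=X(t)+\tfrac18\big(CX(t)-\chi(X(t))\big), \tag{4.3}$$

where $C$ is symmetric, has zero diagonal, and has absolute row sums at most $4$.

For $t\ge t_0$ with $t_0$ large, each $X_i(t)$ stays in a compact interval on which $\chi_i'\le3$. Extend $4s-\chi_i(s)$ from this interval to a bounded nondecreasing smooth function, and multiply it by a slowly varying cutoff equal to $1$ on the interval. This gives a compactly supported $F_i\in C^\infty(\mathbf R)$ with $F_i'\ge-4$.

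Write $C=C^+-C^-$ with entrywise positive and negative parts, and set

$$A=4I-\begin{pmatrix}C^+&C^-\\C^-&C^+\end{pmatrix},\qquad F_{i+7}(s)=-F_i(-s),\qquad M=4I .$$

The matrix $A$ is symmetric and satisfies (1.3). It is irreducible because the graph of $C$ is connected and the cycle through $x_+,\zeta_1,x_-,y_+$ has exactly one negative edge. Also $\rho\le1/2$, and $\pm ce$ are upper and lower solutions for large $c$. So Theorem 3.1 applies.

By (4.3), the Jacobi multisplitting with $\omega=1$ generates the sequence

$$U^m=\big(X(t_0+m),\,-X(t_0+m)\big).$$

It does not converge, since $(U_4^m+U_5^m)/2=\sin\log\log(t_0+m)$.

## 5. APPLICATIONS

Consider first the bistable Neumann problem

$$-\nabla^2u=\lambda(u-u^3)\ \text{ in }\Omega,\qquad \frac{\partial u}{\partial\nu}=0\ \text{ on }\partial\Omega,\qquad\lambda>0 .$$

The box scheme with cell volumes $v_i$ gives a symmetric $A$ with $Ae=0$, together with $F_i(s)=\lambda v_i(s-s^3)$ and $G=0$. Take $\underline U=-e$, $\overline U=e$ and $M_i=2\lambda v_i$, so that $\rho<1$.

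Both monotone sequences of [5] are constant here. The global theorem of [5] does not apply, because $0$ and $\pm e$ are all solutions. Theorem 3.1 shows that, for every multisplitting (2.1) and all $r\in[0,1]$, $\omega\in(0,1]$, the method converges from every $U^0\in[-1,1]^N$. For almost every $U^0$, the limit is stable.

The limit need not be an extremal solution. For example, let

$$A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad \lambda v_1=\lambda v_2=4 .$$

Then $u=2^{-1/2}(1,-1)^\top$ is a solution and $H(u)=A+2I$. We have $T'(u)\ge0$ and $T'(u)e=e-2\omega Pe\ll e$. Thus $\|T'(u)\|_\infty<1$, and $u$ attracts an open set of initial values.

As a second application, consider the logistic problem computed in [5, Section 5]. There $A$ is the five-point Dirichlet matrix with mesh size $h=1/20$, the nonlinearity is quadratic, $\mathbf K=[0,5/4]^N$ and $M_i=15h^2$. Hence

$$\rho=\frac{4\cos(\pi/20)}{4+15/400}<0.9786 .$$

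Table 5.1 of [5] includes the pairs $(r,\omega)=(1.05,0.8)$ and $(1.1,0.9)$, which lie outside the theory of that paper. For these pairs, $\eta>0.17$ and $\eta>0.017$, respectively. By Corollary 3.1, the truncated method converges for both, from every initial value and for every multisplitting (2.1). The two pairs in that table with $\omega>1$ have $\omega(1+\rho)>2$ and are not covered by our results.
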